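\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bz{\bm{\zeta}}
\def\be{\mathbf{e}}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\fB{\mathfrak{B}}
\def\fD{\mathfrak{D}}
\def\fK{\mathfrak{K}}
\def\sK{\mathsf{K}}
\def\tO{\widetilde{O}}
\newcommand{\trinorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dft}{def}

\begin{document}

\title[Multigrid for Constrained Convection-Dominated Control]{An Almost Linear Time Multigrid Method for a Lowest Order Stabilized DG Discretization of Convection-Dominated Optimal Control with Pointwise Constraints}
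\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study pointwise constrained optimal control of a convection-diffusion-reaction equation in two and three dimensions. The equation is discretized on a Cartesian grid with $N$ cells of side $h$ by the piecewise constant discontinuous Galerkin method with a flux of Lax--Friedrichs type. The velocity is any Lipschitz field that satisfies the usual coercivity condition. For sufficiently small $h$, we construct a deterministic nonlinear multigrid cycle that halves the error of any initial guess in $N^{1+o(1)}$ arithmetic operations. The bound is uniform in the diffusion coefficient $\varepsilon\le1$, the regularization parameter $\beta$ and the constraints. It holds for tracking problems with control bounds and any $\beta\ge0$, for state bounds with an unconstrained control and any $\beta>0$, and for control bounds with arbitrary control and observation sets when $\beta\ge h^4/\max(\varepsilon,h)^2$.
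\end{abstract}

\maketitle

\section{Introduction}

Let $\O\subset(0,1)^n$ ($n=2,3$) be a Lipschitz domain whose closure is a finite union of dyadic cubes, such as a square or an L-shaped domain. Given $0<\varepsilon\le1$ and $\beta\ge0$, we want to minimize
\begin{equation}\label{eq:ocp}
\int_\O\Big[f(x,y)+g(x,u)+\frac\beta2u^2\Big]\,dx
\end{equation}
over the pairs $(y,u)\in H^1_0(\O)\times L_2(\O)$ that satisfy
\begin{equation}\label{eq:state}
\varepsilon(\nabla y,\nabla v)+(\bz\cdot\nabla y,v)+(\gamma y,v)=(u,v)\quad\forall v\in H^1_0(\O).
\end{equation}
The coefficients $\bz\in[W^{1,\infty}(\R^n)]^n$ and $\gamma\in L_\infty(\O)$ are subject only to
\begin{equation}\label{eq:coercive}
\gamma-\tfrac12\nabla\cdot\bz\ge\gamma_0>0\quad\text{in }\O.
\end{equation}
Closed streamlines, stagnation points and boundary layers are therefore all allowed. The functions $f(x,\cdot)$ and $g(x,\cdot)$ are convex and may take the value $+\infty$. They describe the tracking term $\frac12(y-y_d)^2$, bounds on the state or the control, an $L_1$ control cost, and restrictions of the control or the observation to subsets of $\O$.

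For the unconstrained tracking problem with $\varepsilon=1$, Brenner, Liu and Sung \cite{BLS} constructed a $W$-cycle that is robust in $\beta$, and Liu \cite{Liu} extended it to discontinuous Galerkin (DG) methods. Liu closes by asking for multigrid methods that remain robust when convection dominates. We study this question in the presence of pointwise constraints, where a solver must be robust in $\varepsilon$, in $\beta$ and in the unknown active set at the same time.

The preconditioners for convection-diffusion control in \cite{PW,LS} reduce the unconstrained problem to scalar convection-diffusion solves, and \cite{PST} extends this approach to the linear systems of an active set method. For the scalar equation, robust multigrid convergence is proved for a model flow in \cite{OR}, and diagonally dominant monotone schemes can be solved in almost linear time \cite{CKP}. Multigrid methods for constrained elliptic control are developed in \cite{BK,EG,DS}. A two-level Schwarz method for the fourth order variational inequalities that come from state constraints is analyzed in \cite{Park}, and the growth of active set iteration counts under mesh refinement is studied in \cite{PH}. The interior point method of \cite{DGLSY}, which uses only the grid structure, solves linear programs with $N$ unknowns in roughly $N^{3/2}$ operations in two dimensions and $N^{11/6}$ in three. We know of no earlier almost linear bound for the constrained problem that is uniform in $\varepsilon$.

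We discretize \eqref{eq:state} by the piecewise constant DG method on $N$ cubes of side $h$, with a flux whose total (physical and numerical) diffusion is comparable to $\nu=\max(\varepsilon,h)$. The cellwise costs are taken to be piecewise quadratic. Our main result, Theorem \ref{thm:main}, gives for small $h$ a cycle that halves the error of any initial guess in
\[
N\exp\big(C\sqrt{\log N\log\log N}\big)
\]
operations, with $C$ independent of $\varepsilon$, $\beta$, $f$ and $g$. It covers three cases:
\begin{itemize}
\item a constrained control and any $\beta\ge0$, if the state is tracked wherever the control acts;
\item a constrained state and any $\beta>0$, if the control is unconstrained;
\item a constrained control with arbitrary control and observation sets, if $\partial_yf$ is $1$-Lipschitz and $\beta\ge h^4/\nu^2$.
\end{itemize}
The result concerns a first order scheme in exact arithmetic. It does not cover the piecewise linear scheme of \cite{Liu}.

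The proof has two main ingredients. The first is a sparse multilevel factorization of the discrete solution operator in terms of functions supported on thin tubes around streamlines (Lemma \ref{lem:factor}). It is in the spirit of the operator-adapted bases of \cite{MP,Owhadi} for diffusion problems. The second is a one-sided approximation property (Lemma \ref{lem:approx}), which allows an arbitrary family of pointwise constraints to be aggregated into a much smaller one. We combine them in a recursion whose pattern goes back to Spielman and Teng \cite{ST} and, for inequality constraints on graphs, to Chen, Peng and Wang \cite{CPW}. From \cite{CPW} we also take the idea of simplifying scalar convex functions by rounding their breakpoints. The smoother is Tseng's splitting \cite{Tseng}.

Section \ref{sec:discrete} contains the discrete problem and its stability and regularity estimates. The method is defined in Section \ref{sec:mg}. Its smoothing and approximation properties are derived in Section \ref{sec:smapp} and lead to the main theorem in Section \ref{sec:conv}. Section \ref{sec:conclude} lists what remains open, and two longer proofs are deferred to Appendices \ref{app:decay} and \ref{app:cube}.

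The generic constants $c$, $C$ and those hidden in $\lesssim$, $\gtrsim$, $\approx$ may depend on $\O$, $\bz$, $\gamma$, the constants in \eqref{eq:flux} and the number of quadratic pieces of the costs. They do not depend on $h$, $\varepsilon$, $\beta$, the level, or on $f$ and $g$ in any other way. We always assume $h\le h_0$, where $h_0$ is such a constant. The symbol $\tO$ hides a fixed power of $\log N$. We count real arithmetic operations, square roots and comparisons. Point values of $\bz$, the entries of the stiffness matrix and bounds for the generic constants are assumed to be available.

\section{Discrete Problem}\label{sec:discrete}

Let $h=2^{-L}$ and let $\mathcal T_h$ consist of the $N$ dyadic cubes of side $h$ (cells) in $\O$. The space $V_h$ contains the piecewise constant functions on $\mathcal T_h$, extended by zero. A \emph{grid function} is constant on each cell of the infinite grid and is identified with its values at the cell centers. Smooth functions are sampled at the centers when necessary. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L_2$ inner product and norm, and ${}^t$ for the adjoint. With the forward difference quotients $\partial_j$, we put
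\[
|v|_1^2=\sum_j\|\partial_jv\|^2,\qquad |v|_2^2=\sum_j|\partial_jv|_1^2,\qquad
|Dv|(x)=\max_{j,\pm}\frac{|v(x\pm h\be_j)-v(x)|}{h}.
\]

\subsection{The DG method}
Jumps and averages on a face $e$ with normal $\mathbf n$ are defined by $[v]=v^+-v^-$ and $\{v\}=(v^++v^-)/2$, where $\mathbf n$ points away from the $+$ side. On $\partial\O$ they are formed with the exterior value $0$. Following \cite{BMS}, we write the flux as a centered flux plus a jump penalty:
\begin{equation}\label{eq:ah}
a_h(y,v)=\sum_e\frac{\nu_e}h([y],[v])_e-\sum_e(\mathbf n\cdot\bz[y],\{v\})_e+(\gamma y,v).
\end{equation}
Let $\nu=\max(\varepsilon,h)$ and let $x_e$ be the center of $e$. We assume that
\begin{equation}\label{eq:flux}
\nu_e\approx\nu,\qquad|\nu_e-\nu_{e'}|\lesssim\nu|x_e-x_{e'}|\quad\text{for parallel faces }e,e'.
\end{equation}
We extend $\nu_e$ to the infinite grid so that \eqref{eq:flux} is preserved.

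\begin{remark}
The Lax--Friedrichs flux $\nu_e=\varepsilon+\kappa h$, with any fixed $\kappa>0$, satisfies \eqref{eq:flux} for all $\varepsilon\in[0,1]$. So does the upwind flux if no component of $\bz$ vanishes on $\overline\O$. The centered and the upwind flux satisfy \eqref{eq:flux} for every $\bz$ if $h\lesssim\varepsilon$.
\end{remark}

Define $A:V_h\to V_h$ by $(Ay,v)=a_h(y,v)$. In $\O$ we have $Ay=\cA y+\gamma_hy$, where $\gamma_h$ is the cell mean of $\gamma$ and
\[
\cA y(x)=\sum_{j,\pm}\Big(\frac{\nu_e}{h^2}\mp\frac{\zeta_e}{2h}\Big)\big(y(x)-y(x\pm h\be_j)\big).
\]
Here $e$ is the face between $x$ and $x\pm h\be_j$, and $\zeta_e$ is the mean of $\zeta_j$ on $e$. The operator $\cA$ acts on all grid functions and annihilates constants. Summation by parts, a direct expansion and Taylor's formula give, since $h\le\nu$,
\begin{align}
&(\cA v,v)=\sum_e\nu_eh^{-1}\|[v]\|_{L_2(e)}^2-\tfrac12((\nabla\cdot\bz)v,v),\label{eq:energy}\\
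&|\cA(\phi v)-\phi\cA v-v\cA\phi|\lesssim\nu|D\phi||Dv|,\label{eq:product}\\
&|\cA\phi-\bz\cdot\nabla\phi|(x)\lesssim\nu\sup_{|x'-x|\le h}\big(|\nabla^2\phi|+|\nabla\phi|\big)(x').\label{eq:consistent}
\end{align}
In \eqref{eq:energy} $v$ has bounded support, and in \eqref{eq:consistent} $\phi$ is smooth.

The operator $A^t$ is the scheme for the coefficients $-\bz$ and $\gamma-\nabla\cdot\bz$, which also satisfy \eqref{eq:coercive}. Hence every estimate for $A$ holds for $A^t$.

Put $K=A^{-1}$ and $t_0=h^2/\nu$. From \eqref{eq:coercive}, \eqref{eq:energy} and $|\cA y|\lesssim\nu h^{-1}|Dy|$ we obtain
\begin{equation}\label{eq:stab}
(Ay,y)\gtrsim\nu|y|_1^2+\|y\|^2\gtrsim t_0\|Ay\|^2\quad\forall y\in V_h.
\end{equation}
In particular $\|A\|\lesssim t_0^{-1}\le h^{-2}$, and
\begin{equation}\label{eq:K}
\|Ku\|+\nu^{\frac12}|Ku|_1\lesssim\|u\|,\qquad(Ku,u)\gtrsim t_0\|u\|^2\quad\forall u\in V_h.
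\end{equation}

\subsection{A weighted regularity estimate}
For a cube $W$ let $rW$ be its concentric dilation by $r$. The \emph{Whitney cubes} are the maximal dyadic cubes $W$ of side $\delta_W\ge h$ with $5W\subset\O$, together with the cells that these do not cover. A Whitney cube of side $\delta$ lies within $C\delta$ of $\partial\O$, so there are $O(\delta^{1-n})$ of them. The cubes $3W$ with $\delta_W>h$ have bounded overlap.

\begin{lemma}\label{lem:reg}
Let $q=Ku$. For each Whitney cube with $\delta_W\ge4h$ there is a grid function $v_W$, supported in $2W$, such that $q-v_W$ is constant on $W$ and
\[
\sum_W\big(\nu\delta_W|v_W|_2\big)^2\lesssim\|u\|^2.
\]
\end{lemma}

\begin{proof}
Let $v$ have bounded support. By \eqref{eq:flux} and the Lipschitz continuity of $\bz$,
\[
|(\cA\partial_jv-\partial_j\cA v,\phi)|\lesssim|v|_1(\nu|\phi|_1+\|\phi\|)
\]
for all grid functions $\phi$. Applying \eqref{eq:energy} to $\partial_jv$, we find
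$\nu|v|_2^2\lesssim\|\cA v\||v|_2+\nu|v|_1|v|_2+|v|_1^2$, and hence
\begin{equation}\label{eq:maxreg}
\nu|v|_2\lesssim\|\cA v\|+\nu^{\frac12}|v|_1.
\end{equation}

Write $\delta=\delta_W$. Let $\chi$ be a standard cutoff function supported in $2W$ and equal to $1$ on $W$, let $\bar q$ be the mean of $q$ on $3W$, and put $v_W=\chi(q-\bar q)$. By \eqref{eq:consistent}, $|\cA\chi|\lesssim\delta^{-1}+\nu\delta^{-2}$. Thus \eqref{eq:product} and the Poincar\'e inequality on $3W$ give
\[
\|\cA v_W\|\lesssim\|u\|_{3W}+\delta^{-1}\|q\|_{3W}+\nu\delta^{-1}\|Dq\|_{3W},\qquad|v_W|_1\lesssim\|Dq\|_{3W}.
\]
By \eqref{eq:maxreg}, $\nu\delta|v_W|_2\lesssim\|u\|_{3W}+\|q\|_{3W}+\nu^{\frac12}\|Dq\|_{3W}$. We square, sum over $W$ and use \eqref{eq:K}.
\end{proof}

\subsection{The optimality system}
A proper closed convex function on $\R$ is called \emph{simple} if its domain splits into a bounded number of intervals on each of which it is a polynomial of degree at most two. Conjugates and proximal maps of simple functions can be computed in $O(1)$ operations. Given simple functions $f_T$ and $g_T$, the discrete problem is to minimize $F(y)+G(u)$ subject to $Ay=u$, where
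\begin{equation}\label{eq:docp}
F(y)=\sum_{T\in\mathcal T_h}|T|f_T(y_T),\qquad G(u)=\sum_{T\in\mathcal T_h}|T|\Big(g_T(u_T)+\frac\beta2u_T^2\Big).
\end{equation}
We consider three cases, each with a scaling factor $\lambda$.
\begin{itemize}
\item[(C)] $\beta\ge0$, and there is a set $\omega$ of cells such that $f_T(\xi)=\frac12(\xi-y_{d,T})^2$ for $T\in\omega$, while $f_T=0$ and $\dom g_T=\{0\}$ for $T\notin\omega$. Here $\lambda=t_0^{-1/2}$.
\item[(S)] $\beta>0$ and $g_T=0$ for all $T$. Here $\lambda=(t_0/\beta)^{1/2}$.
\item[(M)] $\beta\ge t_0^2$, and every $f_T$ is finite with a $1$-Lipschitz derivative. Here $\lambda=\beta^{-1/4}$.
\end{itemize}
In each case $G(u)+F(Ku)$ is proper and strongly convex on its domain; for (C) this follows from \eqref{eq:K}. Moreover $F$ or $G$ is differentiable. So there is a unique solution $(\bar y,\bar u)$ and a unique adjoint state $\bar p$, with $A^t\bar p\in\partial F(\bar y)$ and $-\bar p\in\partial G(\bar u)$. Errors are measured in the norm
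\begin{equation}\label{eq:norm}
\trinorm{(y,p)}^2=\lambda^{-2}\|Ay\|^2+\lambda^2\|A^tp\|^2.
\end{equation}

We now rename $\lambda^{-1}y$, $\lambda^{-1}u$, $\lambda p$ as $y$, $u$, $p$, and $F(\lambda\,\cdot)$, $G(\lambda\,\cdot)$ as $F$, $G$. In case (M) this is the change of variables of \cite{BLS,Liu}. Then \eqref{eq:norm} is the $L_2$ norm of $z=(u,v)=(Ay,A^tp)$. With $F^*$ the convex conjugate of $F$, the optimality system reads $0\in\fB(\bar z)$, where
\[
\fB=\partial\Gamma+\fK,\qquad\Gamma(u,v)=G(u)+F^*(v),\qquad\fK(u,v)=(K^tv,-Ku).
\]

\begin{lemma}\label{lem:errbound}
In the cases \textup{(C)}, \textup{(S)} and \textup{(M)} we have $t_0\|z-\bar z\|\le C_\dagger\|r\|$ whenever $r\in\fB(z)$, with a constant $C_\dagger\ge1$.
\end{lemma}

\begin{proof}
Let $e=(e_u,e_v)=z-\bar z$ and $r=(r_u,r_v)$. The operator $\fK$ is skew. In case (M), $\Gamma$ is $t_0$-strongly convex, so $t_0\|e\|^2\le(r,e)$.

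In case (C), $e$ vanishes outside $\omega$, and on $\omega$ the function $F^*$ is $\frac{t_0}2\|v\|^2$ plus a linear term. Thus $t_0\|e_v\|^2\le(r,e)$, and $r_v=t_0e_v-Ke_u$ on $\omega$. By \eqref{eq:K},
\[
t_0\|e_u\|^2\lesssim(Ke_u,e_u)\le(\|r\|+t_0\|e_v\|)\|e_u\|.
\]
Together these give $t_0^2\|e\|^2\lesssim\|r\|^2+t_0\|r\|\|e\|$, which implies the claim. In case (S), $G=\frac{t_0}2\|u\|^2$, and the same argument applies with $u$ and $v$ interchanged.
\end{proof}

\section{Multigrid Methods}\label{sec:mg}

\subsection{Set-Up}
Level $0$ is the finest level. Level $k$ has a length, a time, a size and a modulus of convexity,
\[
H_k=2^kh,\qquad t_k=H_k^2/\nu,\qquad N_k=4^{-k}N,\qquad\sigma_k=t_k/(18C_\dagger).
\]
The coarsest level $J\le L$ is the largest $k$ with $t_k\le L^{-2}$.

On level $k$ we use a metric of the kind studied in \cite{NSW}. Let $\rho_k(x,x')$ be the infimum of $\int_0^1(|a|/t_k+|b|/H_k)$ over the paths from $x$ to $x'$ in $\R^n$ with $\dot\xi=a\bz(\xi)+b$, where $a$ is a scalar and $b$ a vector function. Note that $\rho_k/4\le\rho_{k+1}\le\rho_k$. Let $B_k(x,R)$ be the closed balls, let $\Phi_s$ be the flow of $\bz$, and define the tubes
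\[
\Sigma_k(x,R)=\{x':|x'-\Phi_s(x)|\le RH_k\text{ for some }|s|\le Rt_k\}.
\]
For $1\le R\lesssim L^2$ we have $Rt_k\lesssim1$, and Gronwall's inequality gives
\begin{equation}\label{eq:tube}
\Sigma_k(x,R/2)\subset B_k(x,R)\subset\Sigma_k(x,CR).
\end{equation}
Every point of the last tube is within $\rho_k$-distance $1/3$ of one of $O(R^{n+1})$ points $\Phi_{cit_k}(x)+cH_k\mathbf j$, where $i\in\mathbb Z$ and $\mathbf j\in\mathbb Z^n$. Therefore
\begin{equation}\label{eq:overlap}
\text{a $1$-separated set has $O(R^{n+1})$ points in }B_k(x,R).
\end{equation}

We partition $\mathcal T_h$ greedily into \emph{tiles} $\omega_\alpha$, $\alpha\in I_k$. Pick an unassigned cell, with center $x_\alpha$. List a set of cells whose centers include those in $B_k(x_\alpha,1)$ and lie in $B_k(x_\alpha,C)$. The unassigned cells of this set form $\omega_\alpha$. The points $x_\alpha$ are $1$-separated, and so $\#I_k\lesssim H_k^{-n}\lesssim N_k$.

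By \eqref{eq:tube}, a ball of radius $R\lesssim L^2$ can be listed, up to a constant factor in the radius, by following the streamline with $O(R2^k)$ Euler steps of length $\min(H_k,t_k)$ and marking nearby dyadic cubes of side $H_k$. By \eqref{eq:overlap}, doing so for all $\alpha\in I_k$ costs $\tO(N)$.

\subsection{Coarse Grid Solution Operators}
Let $\Pi_k$ be the $L_2$ projection onto the functions that are constant on each tile, and let
\[
S_k=(A+t_k^{-1}\Pi_k)^{-1}.
\]
The next lemma is proved in Appendix \ref{app:decay}.

\begin{lemma}\label{lem:decay}
For $0\le k\le J$ we have $\|S_k\|\lesssim t_k$. In the orthonormal basis of scaled cell indicators, the entry of $S_k$ for the cells with centers $x$ and $x'$ is $O(t_ke^{-c\rho_k(x,x')})$.
\end{lemma}

\begin{lemma}\label{lem:factor}
In $\tO(N)$ operations one can compute operators $K_k=U_kZ_k\tilde U_k^t$, $0\le k\le J$, with the following properties.
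\begin{itemize}
\item[(i)] $\|K-K_0\|\le h^3$ and $\|K-K_k\|\lesssim t_k$.
\item[(ii)] $U_k$ and $\tilde U_k$ have $O(N_k)$ columns, which are functions in $V_h$ and include those of $U_{k+1}$ and $\tilde U_{k+1}$. The matrices $Z_k$ and $Z_k^t$ can be applied in $\tO(N_k)$ operations.
\item[(iii)] A cube of side $H_k$ meets the supports of $\tO(1)$ columns of $U_k$ and $\tilde U_k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\alpha\in I_k$ put $\phi_\alpha=(t_k|\omega_\alpha|)^{-1/2}1_{\omega_\alpha}$, so that $P_k:=t_k^{-1}\Pi_k=\sum_{\alpha\in I_k}\phi_\alpha\phi_\alpha^t$. Let $\Theta$ have the columns $\phi_\alpha$, $\alpha\in I_J$. The resolvent identity and the Woodbury formula give
\begin{align}
S_{k+1}-S_k&=\sum_{\alpha\in I_k}(S_k\phi_\alpha)(S_{k+1}^t\phi_\alpha)^t-\sum_{\alpha\in I_{k+1}}(S_k\phi_\alpha)(S_{k+1}^t\phi_\alpha)^t,\label{eq:tele1}\\
K-S_J&=(S_J\Theta)(I-\Theta^tS_J\Theta)^{-1}(S_J^t\Theta)^t.\label{eq:tele2}
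\end{align}
Summation expresses $K-S_k$ in the required factored form with $O(N_k)$ columns. For $k=0$ we add $S_0=\sum_T|T|^{-1}(S_01_T)1_T^t$ to obtain $K$ itself.

Fix a large exponent $p$. By Lemma \ref{lem:decay}, each column in \eqref{eq:tele1} is within $h^p$ of its restriction to $B_k(x_\alpha,CL)$. The same holds in \eqref{eq:tele2} with $k=J$, and for $S_01_T$ with the ball $B_0(x_T,CL)$. We replace all columns by approximations with these supports and accuracy $O(h^p)$. Then (iii) follows from \eqref{eq:overlap}, because a cube of side $H_k$ has $\rho_j$-diameter $O(1)$ for $j\ge k$, and $B_0(x,CL)$ contains $O(L^n)$ cells since $t_0\le h$.

The matrix $I-\Theta^tS_J\Theta$ has norm $O(1)$, and its inverse $I+\Theta^tK\Theta$ has norm $O(L^2)$. After the replacement it has $\tO(1)$ entries per column. We substitute for its inverse a fixed number $\tO(1)$ of Richardson steps for the normal equations. This defines $K_k$. All norms and dimensions are polynomial in $1/h$, so for large $p$ the errors of all the terms add up to at most $h^3$. Together with $\|S_k\|\lesssim t_k$, this proves (i) and (ii).

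It remains to compute the columns, which we do by induction on $k$. The operator $A+P_0$ has bounded condition number and couples only cells at distance $O(h)$. So $O(L)$ Richardson steps for the normal equations give the columns of $S_0$.

Suppose that the terms of $S_k=S_0+\sum_{j<k}(S_{j+1}-S_j)$ have been approximated, and let $\tilde S_k$ be their sum. Then $\|\tilde S_k-S_k\|\le h^3$, and $\tilde S_k$ couples only cells at $\rho_k$-distance $O(L)$. It can be applied with $\tO(1)$ operations per cell within that distance of the support of the input. For $j\in\{k,k+1\}$ the operator
\[
(A+P_j)S_k=I+(P_j-P_k)S_k
\]
and its inverse $I+(P_k-P_j)S_j$ are bounded by Lemma \ref{lem:decay}. Hence $D=(A+P_j)\tilde S_k$, which differs from it by $O(h)$, has bounded condition number. The identities $S_j=\tilde S_kD^{-1}$ and $S_j^t=D^{-t}\tilde S_k^t$ are exact. So $O(L)$ Richardson steps for the normal equations give $S_j\phi_\alpha$ and $S_j^t\phi_\alpha$ with accuracy $h^p$, after which we truncate. The iterates are supported in $B_k(x_\alpha,CL^2)$, and by \eqref{eq:overlap} the total work is $\tO(N)$.
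\end{proof}

\subsection{The $k$th Level Problems}
Each Whitney cube with $\delta_W>H_k^2$ is divided into \emph{level $k$ boxes}. Their side $s$ is the largest power of two with
\begin{equation}\label{eq:side}
s\le\max(h,H_k\delta_W^{1/2}).
\end{equation}
The remaining Whitney cubes form the \emph{margin} of level $k$. The level $0$ boxes are the cells. A box of level at most $k$ has side at most $H_k$ and lies either in a level $k$ box or in the margin of level $k$. The Whitney cubes of side $\delta$ contain $O(\delta s^{-n})$ boxes, and $\delta s^{-n}\le4H_k^{-2}h^{2-n}\approx N_k$. Hence there are $O(LN_k)$ level $k$ boxes.

A \emph{level $k$ cloud} $X$ is a finite family of \emph{atoms} $(w_i,\pi_i)$. Here $w_i>0$, $\pi_i$ is a probability distribution on the cells of one box of level at most $k$, and
\begin{equation}\label{eq:cloud}
\sum_iw_i\pi_i(\{T\})\le|T|\quad\forall T\in\mathcal T_h.
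\end{equation}
We give $\R^X$ the inner product with weights $w_i$. Let $\pi_i(q)$ be the mean of $q$ under $\pi_i$, and let $E_Xq=(\pi_i(q))_i$. By Jensen's inequality and \eqref{eq:cloud}, $\|E_X\|\le1$.

The distributions $\pi_i$ are not stored. For each atom we keep only $w_i$, the barycenter $x_i$ of $\pi_i$, and the means of the columns of $U_k$ and $\tilde U_k$. By Lemma \ref{lem:factor}(iii), only $\tO(1)$ of these means are nonzero.

A \emph{level $k$ problem} consists of two level $k$ clouds $X$, $Y$ and two functions $G$ on $\R^X$ and $F^*$ on $\R^Y$. Both are weighted sums $\sum_iw_i\varphi_i(\xi_i)$ of $\sigma_k$-strongly convex simple functions of the coordinates. Put $\sK_k=E_YK_kE_X^t$ and $\fK_k(u,v)=(\sK_k^tv,-\sK_ku)$. The task is to find the unique $z_*=(u_*,v_*)$ with
\begin{equation}\label{eq:kth}
0\in\partial\Gamma(z_*)+\fK_kz_*,\qquad\Gamma(u,v)=G(u)+F^*(v).
\end{equation}
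We have $\|\sK_k\|\lesssim1$, and $\fK_k$ can be applied in $\tO(\#X+\#Y+N_k)$ operations. A \emph{solver} for \eqref{eq:kth} is a procedure that maps any $z$ to some $z'$ with $\|z'-z_*\|\le\frac12\|z-z_*\|$.

\subsection{Aggregation}\label{sec:agg}
The \emph{aggregate} of a level $k$ cloud $Y$ is obtained by discarding the atoms in the margin and grouping the others into clusters. A cluster $\mathcal C$ is replaced by the single atom
\[
w_{\mathcal C}=\sum_{i\in\mathcal C}w_i,\qquad\pi_{\mathcal C}=w_{\mathcal C}^{-1}\sum_{i\in\mathcal C}w_i\pi_i,
\]
whose barycenter and column means are the corresponding averages.

The clusters are formed in each Whitney cube $W$ separately. If $s=h$, the atoms of each box form one cluster. Otherwise let $M=\delta_W/s$, and let $w(Q)\le s^n$ be the weight of the atoms in the box $Q$. We call $Q$ \emph{light} if $w(Q)\le s^n/M$, and put $r_Q=1$ in that case. The other boxes are sorted into $O(L)$ \emph{types} by the value of $\lfloor\log_2w(Q)\rfloor$.

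Let $Q$ be a box that is not light and let $\be\in\{\pm\be_1,\dots,\pm\be_n\}$. Walk from $Q$ in the direction $\be$ with steps of length $s$. Let $d_j(Q,\be)$ be the number of steps to the $j$th next box in $W$ of the same type or, if there is none, to the first cube outside $3W$. We let $r_Q\ge1$ be the least power of two with
\begin{equation}\label{eq:rQ}
r_Q^2\ge d_j(Q,\be)/j\quad\text{for all }\be\text{ and }j=1,2,4,\dots
\end{equation}
Only $j\le M$ matters, since $d_j=d_M$ for $j\ge M$. Thus $r_Q$ is large if $Q$ faces a long stretch with few boxes of comparable weight.

Finally we subdivide $Q$ dyadically, locating atoms by their barycenters. A subcube is split as long as its weight exceeds $w(Q)/r_Q^2$ and its side exceeds $s/r_Q$. The atoms in each final subcube form a cluster.

\begin{lemma}\label{lem:count}
The aggregate is a level $k$ cloud with $O(L^4N_k)$ atoms. It can be computed in $\tO(\#Y+N_k)$ operations.
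\end{lemma}

\begin{proof}
At most $r_Q^2$ subcubes of each size are split, so $Q$ yields $O(Lr_Q^2)$ clusters. Fix a type, a direction $\be$, a row of boxes in that direction, and $j$. Each cube of the row is entered by at most $j$ of the walks, so $\sum_Qd_j(Q,\be)/j\le3Mj/j=3M$. Summing over rows, directions, $j$ and types, we get $\sum_{Q\subset W}r_Q^2\lesssim L^2M^n$. Since there are $O(LN_k)$ boxes, the count follows. The construction needs only sorting and $\tO(1)$ operations per atom and per box.
\end{proof}

\subsection{The Multigrid Cycle}\label{sec:cycle}
The solvers are built recursively from two kinds of steps. The numbers of repetitions are given in Lemmas \ref{lem:smooth} and \ref{lem:reduce}.

\medskip
\noindent{\em Smoothing}\quad For $k<J$ let $j=\min(k+m,J)$, where $m=\lceil\sqrt{L\log L}\,\rceil$. Put $\fD=\fK_k-\fK_j$ and $\tau=Ct_j$. By Lemma \ref{lem:factor}(i) we can choose $C$ so that $\tau\ge\max(2\|\fD\|,\sigma_j)$. A smoothing step for \eqref{eq:kth} maps $z$ to $z^+$, where
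\begin{equation}\label{eq:smoother}
0\in\tau(\hat z-z)+\fD z+\partial\Gamma(\hat z)+\fK_j\hat z,\qquad z^+=\hat z-\tau^{-1}\fD(\hat z-z).
\end{equation}
The inclusion for $\hat z$ is a level $j$ problem on the same clouds. For $k=J$ we use \eqref{eq:smoother} with $\fK_j$ replaced by $0$ and $\tau$ a large constant. Then $\hat z$ is computed coordinatewise.

\medskip
\noindent{\em Coarse Grid Correction}\quad This step shrinks the cloud $Y$ of a level $k$ problem. Write $\sigma=\sigma_k$ and $\sK=\sK_k$. The component $u_*$ minimizes
\[
P(u)=G(u)+F(\sK u),\qquad F(y)=\sum_{i\in Y}w_if_i(y_i),
\]
where $F$ is the conjugate of $F^*$ and each $f_i'$ is $\sigma^{-1}$-Lipschitz. Given $u\in\dom G$, let $y=\sK u$ and $\psi_i(\xi)=f_i(y_i+\xi)-f_i(y_i)-f_i'(y_i)\xi$. Then $P(u+d)-P(u)=\cR(d)+\Psi(d)$, where
\[
\cR(d)=G(u+d)-G(u)+(\sK^tF'(y),d),\qquad\Psi(d)=\sum_{i\in Y}w_i\psi_i((\sK d)_i).
\]
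We compute $\hat\Delta=-\min\cR$ coordinatewise. If $\hat\Delta=0$, then $u=u_*$ and we stop. Otherwise we put $b_*=Ch^{-n/2}(\hat\Delta/\sigma)^{1/2}$ and take an even integer $B\approx L$. For each of the $B$ pairs $(\pm,b)$ with $b=2^{-l}b_*$, $1\le l\le B/2$, we give the atoms of $Y$ the new weights
\begin{equation}\label{eq:mu}
\mu_i^{\pm,b}=\frac{w_i\sigma}{Bb}\int_b^{2b}\psi_i''(\pm\xi)\,d\xi\le\frac{w_i}B.
\end{equation}
Atoms of weight zero are omitted, and we form the aggregate $Y^{\pm,b}$. The union $\tilde Y$ of these aggregates is a level $k$ cloud with $O(L^5N_k)$ atoms. Define
\[
\chi_b(\xi)=\frac1\sigma\int_{2b}^{(B+2)b}(\xi-a)_+\,da,\qquad
\tilde\Psi(d)=\sum_{\pm,b}\ \sum_{\mathcal C\in Y^{\pm,b}}w_{\mathcal C}\,\chi_b\big(\pm\pi_{\mathcal C}(K_kE_X^td)\big).
\]
Since $\chi_b$ is simple and $\chi_b''\le\sigma^{-1}$, minimizing $\tilde P=\cR+\tilde\Psi$ is a level $k$ problem on $X$ and $\tilde Y$. We compute $d$ with
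\begin{equation}\label{eq:coarse}
\tilde P(d)\le\tfrac12\min\tilde P
\end{equation}
and replace $u$ by $u+\vartheta d$, where $\vartheta\approx L^{-2}$. The constants are fixed in Lemma \ref{lem:cgc}. The cloud $X$ is shrunk in the same way, after interchanging $(u,G,X,K_k)$ with $(v,F^*,Y,-K_k^t)$.

\medskip
\noindent{\em The Cycle on $V_h\times V_h$}\quad Given $(y,p)$, put $z^0=(u^0,v^0)=(Ay,A^tp)$, so that $\fK z^0=(p,-y)$ is known. Let $X=Y$ be the cloud of all cells with weights $|T|$. Then
\begin{equation}\label{eq:top}
0\in\sigma_0(z-z^0)+\partial\Gamma(z)+\fK z^0+\fK_0(z-z^0)
\end{equation}
is a level $0$ problem. We apply its solver three times, starting from $z^0$, and obtain $z'=(u',v')$. The output is
\begin{equation}\label{eq:output}
MG(y,p)=\big(y+K_0(u'-u^0),\ p+K_0^t(v'-v^0)\big).
\end{equation}

\section{Smoothing and Approximation Properties}\label{sec:smapp}

\subsection{Smoothing Property}

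\begin{lemma}\label{lem:smooth}
Suppose that $\hat z$ in the formula for $z^+$ is replaced by the result of $\lceil\log_2(32\tau/\sigma_k)\rceil$ calls to a solver started at $z$. Then
\[
\|z^+-z_*\|\le\Big(1-\frac{\sigma_k}{8\tau}\Big)\|z-z_*\|.
\]
Consequently $\lceil8\tau/\sigma_k\rceil$ smoothing steps form a solver for \eqref{eq:kth}.
\end{lemma}

\begin{proof}
Let $\kappa=\sigma_k/\tau\le1$, and consider first the exact step. By \eqref{eq:smoother},
\[
\tau(z-z^+)\in\partial\Gamma(\hat z)+\fK_k\hat z.
\]
Strong monotonicity gives $(z-z^+,\hat z-z_*)\ge\kappa\|\hat z-z_*\|^2$. Also $\|z^+-\hat z\|\le\frac12\|z-\hat z\|$. Therefore
\begin{align*}
\|z-z_*\|^2-\|z^+-z_*\|^2&=2(z-z^+,\hat z-z_*)+\|z-\hat z\|^2-\|z^+-\hat z\|^2\\
&\ge2\kappa\|\hat z-z_*\|^2+\tfrac34\|z-\hat z\|^2\ge\tfrac38\kappa\|z-z_*\|^2.
\end{align*}
So the exact step contracts by the factor $1-3\kappa/16$, and $\|z-\hat z\|\le\frac2{\sqrt3}\|z-z_*\|$. The inexact solve changes $z^+$ by at most $\frac32\cdot\frac\kappa{32}\|z-\hat z\|\le\frac\kappa{16}\|z-z_*\|$.
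\end{proof}

\subsection{Approximation Property}
By Jensen's inequality, aggregation can only decrease a sum of nonnegative convex functions of the values $\pi_i(q)$. We need a converse, and it must hold without a multiplicative constant because the $\psi_i$ may grow only linearly. Its local form is proved in Appendix \ref{app:cube}.

\begin{lemma}\label{lem:cube}
Let $W$ be a Whitney cube with boxes of side $s\ge2h$, and let $v$ be a grid function supported in $2W$. For all $a\in\R$ and $b>0$, the atoms $i$ and the clusters $\mathcal C$ in $W$ satisfy
\[
\sum_iw_i(\pi_i(v)-a-b)_+\le\sum_{\mathcal C}w_{\mathcal C}(\pi_{\mathcal C}(v)-a)_++\frac{Cs^4}b|v|_2^2.
\]
\end{lemma}

\begin{lemma}[Approximation property]\label{lem:approx}
Let $Y'$ be the aggregate of a level $k$ cloud $Y$, and let $q=K_ku$ or $q=K_k^tu$ with $u\in V_h$. For all $a\ge0$ and $b>0$,
\begin{equation}\label{eq:approx}
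\sum_{i\in Y}w_i(\pi_i(q)-a-b)_+\le\sum_{\mathcal C\in Y'}w_{\mathcal C}(\pi_{\mathcal C}(q)-a)_++\frac{Ct_k^2}b\|u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $K_k$. We use repeatedly that
\begin{equation}\label{eq:young}
(\xi-b)_+\le\xi^2/(4b).
\end{equation}

We first prove \eqref{eq:approx} for $q=Ku$. The margin is empty if $H_k^2<h$, and otherwise it lies within $CH_k^2$ of $\partial\O$. Since $q$ vanishes outside the Lipschitz domain $\O$, the Poincar\'e inequality on this strip and \eqref{eq:K} give
\[
\|q\|_{\text{margin}}\lesssim H_k^2|q|_1\lesssim H_k^2\nu^{-\frac12}\|u\|\le t_k\|u\|.
\]
By \eqref{eq:cloud} and \eqref{eq:young}, the discarded atoms contribute $O(t_k^2\|u\|^2/b)$.

In a Whitney cube with $s=h$, all atoms of a cluster have the same distribution, so there is no error. If $s\ge2h$, then $s\le H_k\delta_W^{1/2}<\delta_W$ by \eqref{eq:side}. Hence $\delta_W\ge4h$ and $s^2\le t_k\nu\delta_W$. We apply Lemma \ref{lem:cube} to the function $v_W$ of Lemma \ref{lem:reg}, absorbing the constant $q-v_W$ into $a$. The errors add up to at most
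\[
\frac{Ct_k^2}b\sum_W(\nu\delta_W|v_W|_2)^2\lesssim\frac{t_k^2}b\|u\|^2.
\]

Now let $q=K_ku=Ku+e$, where $\|e\|\lesssim t_k\|u\|$ by Lemma \ref{lem:factor}. For any probability distribution $\pi$, \eqref{eq:young} implies
\begin{align*}
(\pi(q)-a-b)_+&\le(\pi(Ku)-a-\tfrac23b)_++\pi(e)^2/b,\\
(\pi(Ku)-a-\tfrac13b)_+&\le(\pi(q)-a)_++\pi(e)^2/b.
\end{align*}
We use the first inequality on $Y$, then the case already proved with $(a+b/3,b/3)$ in place of $(a,b)$, and then the second inequality on $Y'$. Since $\|E_Y\|\le1$ and $\|E_{Y'}\|\le1$, this gives \eqref{eq:approx}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence of the Coarse Grid Correction}

\begin{lemma}\label{lem:cgc}
The constants in $b_*$, $B\approx L$ and $\vartheta\approx L^{-2}$ can be chosen so that \eqref{eq:coarse} implies
\[
P(u+\vartheta d)-\min P\le(1-\vartheta/4)(P(u)-\min P).
\]
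\end{lemma}

\begin{proof}
Let $\Delta=P(u)-\min P$, and let $\hat d$ minimize $\cR$. By strong convexity, $\cR(d)\le0$ implies $\|d-\hat d\|^2\le2\hat\Delta/\sigma$. This applies in particular to $d=0$. Since $0\le\psi_i(\xi)\le\xi^2/(2\sigma)$, we have
\[
\cR(\xi\hat d)+\Psi(\xi\hat d)\le-\xi\hat\Delta+C\xi^2\sigma^{-2}\hat\Delta\qquad(0\le\xi\le1).
\]
The choice $\xi=c\sigma^2$ shows that $\hat\Delta\lesssim\sigma^{-2}\Delta$.

For any $d$ write $q=K_kE_X^td$ and $q_i=\pi_i(q)=(\sK d)_i$. Then $|q_i|\le h^{-n/2}\|q\|\lesssim h^{-n/2}\|d\|$. We can thus fix the constant in $b_*$ so that
\begin{equation}\label{eq:range}
|q_i|\le b_*\quad\text{whenever }\cR(d)\le0.
\end{equation}
Since $\sigma\gtrsim h^2$, we can also fix $B\approx L$ so that $2^{-B/2}b_*^2/\sigma\le\Delta/4$.

We shall use the relations
\begin{gather}
\psi_i(\xi)=\sum_\pm\int_0^\infty(\pm\xi-a)_+\psi_i''(\pm a)\,da,\label{eq:kinks}\\
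\frac{Bb}\sigma(\xi-(B+2)b)_+\le\chi_b(\xi)\le\frac{Bb}\sigma(\xi-2b)_+.\label{eq:chi}
\end{gather}
By Jensen's inequality, \eqref{eq:chi}, \eqref{eq:mu} and \eqref{eq:kinks}, for every $d$,
\[
0\le\tilde\Psi(d)\le\sum_{\pm,b}\frac{Bb}\sigma\sum_i\mu_i^{\pm,b}(\pm q_i-2b)_+\le\Psi(d).
\]
Hence $\min\tilde P\le-\Delta$.

Now let $d$ satisfy \eqref{eq:coarse}. Then $\cR(d)\le\tilde P(d)\le-\Delta/2$, so \eqref{eq:range} holds. Put $\vartheta=(B+2+\Lambda)^{-1}$ with $\Lambda>0$. By \eqref{eq:kinks},
\[
\vartheta^{-1}\Psi(\vartheta d)=\sum_iw_i\sum_\pm\int_0^\infty(\pm q_i-a/\vartheta)_+\psi_i''(\pm a)\,da.
\]
The integrand vanishes for $a>b_*$. The range $a\le2^{-B/2}b_*$ contributes at most $2^{-B/2}b_*^2/\sigma\le\Delta/4$, because $\sum_iw_i\le1$. We split the rest into the intervals $[b,2b]$. On each we apply Lemma \ref{lem:approx} to $\pm q$, with $((B+2)b,\Lambda b)$ in place of $(a,b)$, and then use \eqref{eq:chi}:
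\[
\vartheta^{-1}\Psi(\vartheta d)\le\frac\Delta4+\sum_{\pm,b}\frac{Bb}\sigma\sum_i\mu_i^{\pm,b}\Big(\pm q_i-\frac b\vartheta\Big)_+
\le\frac\Delta4+\tilde\Psi(d)+\frac{CB^2t_k^2}{\Lambda\sigma}\|d\|^2.
\]
Since $\sigma\approx t_k$, the last term is at most $\frac\sigma4\|d\|^2$ for a suitable $\Lambda\approx B^2$.

Finally, $\cR(0)=0$, $\vartheta\le\frac12$ and strong convexity give $\vartheta^{-1}\cR(\vartheta d)\le\cR(d)-\frac\sigma4\|d\|^2$. Adding the two estimates, we obtain
\[
P(u+\vartheta d)-P(u)\le\vartheta\big(\tilde P(d)+\Delta/4\big)\le-\vartheta\Delta/4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reduce}
A solver for a level $k$ problem on $X$ and $Y$ can be built from $\tO(1)$ calls to solvers for level $k$ problems whose clouds have $O(L^5N_k)$ atoms, and $\tO(\#X+\#Y+N_k)$ further operations.
\end{lemma}

\begin{proof}
We first relate distances to function values. The gradient of $F\circ\sK$ has a Lipschitz constant $\ell=C/\sigma$. For any $u$, let $u^\sharp$ be the minimizer over $u'$ of
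\[
G(u')+(\sK^tF'(\sK u),u')+\tfrac\ell2\|u'-u\|^2,
\]
which is computed coordinatewise. The quadratic upper bound for $F\circ\sK$, comparison with $u'=u_*$ and convexity give the first of the inequalities
\begin{equation}\label{eq:convert}
\begin{gathered}
P(u^\sharp)-\min P\le\tfrac\ell2\|u-u_*\|^2,\\
\|(u,F'(\sK u))-z_*\|^2\lesssim\sigma^{-3}(P(u)-\min P).
\end{gathered}
\end{equation}
The second follows from strong convexity and $v_*=F'(\sK u_*)$. Note that $\log(1/\sigma)\lesssim L$.

Apply \eqref{eq:convert} to $\tilde P$, for which $\tilde P(0)=0$. It shows that \eqref{eq:coarse} is achieved by $O(L)$ calls to a solver on $X$ and $\tilde Y$, started at zero and followed by the map $d\mapsto d^\sharp$.

For the original problem and an input $(u,v)$, we pass to $u^\sharp$, perform $O(L^3)$ coarse grid corrections, and return $(u,F'(\sK u))$ for the final $u$. By Lemma \ref{lem:cgc} and \eqref{eq:convert} this is a solver. Applying the same construction to each problem on $X$ and $\tilde Y$, with the two sides interchanged, shrinks $X$ as well.
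\end{proof}

\subsection{Convergence of the Multigrid Cycle}

\begin{theorem}\label{thm:main}
Let $n\in\{2,3\}$, $0\le\varepsilon\le1$ and $h\le h_0$, and assume \eqref{eq:coercive} and \eqref{eq:flux}. Consider the discrete problem \eqref{eq:docp} with simple costs in one of the cases \textup{(C)}, \textup{(S)}, \textup{(M)}. Then
\[
\trinorm{MG(y,p)-(\bar y,\bar p)}\le\tfrac12\trinorm{(y,p)-(\bar y,\bar p)}\quad\forall(y,p)\in V_h\times V_h.
\]
Including the set-up, $MG(y,p)$ is computed in at most
\[
N\exp\big(C\sqrt{\log N\log\log N}\big)
\]
operations. The constants $C$ and $h_0$ are independent of $\varepsilon$, $\beta$ and $h$, and depend on $f_T$ and $g_T$ only through the bound on their number of pieces.
\end{theorem}

\begin{proof}
Let $E=\|z^0-\bar z\|$ be the initial error, and let $z$ solve \eqref{eq:top}. Then
\[
r=(\fK-\fK_0-\sigma_0)(z-z^0)\in\fB(z).
\]
Since $\|K-K_0\|\le h^3\le\sigma_0$, we have $\|r\|\le2\sigma_0\|z-z^0\|$. Lemma \ref{lem:errbound} and the definition of $\sigma_0$ give $\|z-\bar z\|\le\frac19\|z-z^0\|$. Hence
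\[
\|z-z^0\|\le\tfrac98E,\qquad\|z-\bar z\|\le\tfrac18E,\qquad\|z'-z\|\le\tfrac9{64}E.
\]
By \eqref{eq:output}, the pair $(y^+,p^+)=MG(y,p)$ satisfies
\[
\|(Ay^+,A^tp^+)-z'\|\le\|A\|\|K-K_0\|\|z'-z^0\|\lesssim hE.
\]
The new error is therefore at most $(\frac{17}{64}+Ch)E\le\frac12E$.

Let $\cW_k$ be the cost of the solver for level $k$ problems whose clouds obey the bound $CL^5N_k$ of Lemma \ref{lem:reduce}. The clouds of \eqref{eq:top} obey it for $k=0$. The number of pieces of the costs does not grow in the recursion, since they are only translated, modified by quadratics, or replaced by the conjugates of $\chi_b(\pm\,\cdot)$.

On level $J$ we have $\tau/\sigma_J\lesssim L^2$, so $\cW_J\le L^CN_J$ by Lemma \ref{lem:smooth}. For $k<J$ and $j=\min(k+m,J)$ we have $\tau/\sigma_k\approx4^{j-k}$. Lemma \ref{lem:smooth} on level $k$ and Lemma \ref{lem:reduce} on level $j$ give $\cW_k\le L^C4^{j-k}(\cW_j+N_k)$. Since $4^{j-k}N_j=N_k$,
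\[
\cW_k/N_k\le L^C\big(\cW_j/N_j+4^m\big).
\]
The recursion has depth at most $L/m+1$, and thus
\[
\cW_0\le N4^m(2L^C)^{L/m+2}\le N\exp\big(C\sqrt{L\log L}\big).
\]
The set-up and \eqref{eq:output} cost $\tO(N)$ by Lemma \ref{lem:factor}, and $L\approx\log N$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} has the following consequences.
\begin{itemize}
\item[1.] The error is reduced by a factor $\eta$ in $\lceil\log_2(1/\eta)\rceil$ cycles from any initial guess. Neither strict complementarity nor any regularity of the bounds or of the active set is needed. The iterates may violate the bounds, but projecting the control or the state onto its bounds does not increase its $L_2$ error.
\item[2.] Case (C) with $\omega=\mathcal T_h$ contains the unconstrained tracking problem, as well as box constrained, sparse and bang-bang ($\beta=0$) controls. Case (S) treats state constraints exactly, without a penalty.
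\item[3.] Case (M) allows control bounds together with penalized state bounds, on unrelated sets of cells. If the $f_T'$ are $\Lambda$-Lipschitz, dividing the cost by $\Lambda$ turns the condition into $\beta\ge\Lambda h^4/\nu^2$. For $\varepsilon\le h$ this reads $\beta\ge\Lambda h^2$.
\end{itemize}
\end{remark}

\section{Concluding Remark}\label{sec:conclude}

For the scheme \eqref{eq:ah}--\eqref{eq:flux} and in the cases (C), (S) and (M), dominant convection, small regularization and pointwise constraints together cost only a factor $N^{o(1)}$ more than linear work. This is an asymptotic statement. The logarithmic factors in the recursion are large, and the method has not been tested numerically.

Three questions remain open. The first concerns schemes with less crosswind diffusion than \eqref{eq:flux} requires, such as the piecewise linear upwind DG method with $\varepsilon\ll h$. Both Lemma \ref{lem:reg} and Lemma \ref{lem:decay} rely on \eqref{eq:flux}. The second concerns exact bounds on the control and the state at the same time, which Lemma \ref{lem:errbound} does not cover. The third is whether $N^{o(1)}$ can be replaced by a power of $\log N$.

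\appendix

\section{A Proof of Lemma \ref{lem:decay}}\label{app:decay}

We drop the index $k$. The main step is the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|y\|\lesssim\|\Pi y\|+H|y|_1+t\|Ay\|\quad\forall y\in V_h.
\end{equation}
A tile may be much longer than $H$, so the equation has to be used along the streamlines. Near $\partial\O$ we use the equation for $y^2$, which has no boundary term.

\medskip
\noindent{\em Step 1: mollification.}
Choose a smooth $\varphi\ge0$ supported in $[-1,1]^n$ whose integer translates sum to $1$. For a grid function $v$ and $x\in\R^n$, put
\[
\phi_x(x')=H^{-n}\varphi((x-x')/H),\qquad\bar v(x)=h^n\sum_{x'}\phi_x(x')v(x'),
\]
where $x'$ runs over the cell centers. Since $H/h$ is an integer, the weights sum to $1$. Hence $\bar v^2\le\overline{v^2}$ and $\|v-\bar v\|\lesssim H|v|_1$.

Let $\langle\,\cdot\,\rangle_R(x)$ denote the mean over the Euclidean ball of radius $RH$ about $x$, and put $\Xi_v=t|\cA v|+H|Dv|$. We claim that
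\begin{equation}\label{eq:transport}
t|\bz\cdot\nabla\bar v|+H|\nabla\bar v|\lesssim\langle\Xi_v\rangle_C.
\end{equation}
The operator $\cA^t$ is $\cA$ for the field $-\bz$, plus a bounded multiplication operator. By \eqref{eq:consistent}, the Lipschitz continuity of $\bz$ and $\nu H^{-2}=t^{-1}\ge1$,
\[
\cA^t\phi_x=-\bz(x)\cdot\nabla\phi_x+O(t^{-1}H^{-n}),
\]
and all terms are supported within $CH$ of $x$. For every constant $v_0$ we thus have
\[
t|\bz\cdot\nabla\bar v|(x)+H|\nabla\bar v|(x)\lesssim\langle t|\cA v|+|v-v_0|\rangle_C(x).
\]
The discrete $L_1$ Poincar\'e inequality gives \eqref{eq:transport}.

Let $R\ge1$ be a fixed constant and let $x'\in\Sigma(x,R)$, say $|x'-\Phi_s(x)|\le RH$ with $|s|\le Rt$. Join $x$ to $\Phi_{-s}(x')$ by a segment, and then follow the flow to $x'$. The segment has length at most $CRH$, and the second part stays within $CRH$ of the trajectory of $x$. Integrating \eqref{eq:transport} along this path gives
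\begin{equation}\label{eq:chain}
|\bar v(x)-\bar v(x')|\lesssim\cM_R\Xi_v(x),
\end{equation}
where
\[
\cM_R\Xi(x)=\langle\Xi\rangle_{CR}(x)+\frac1t\int_{-Rt}^{Rt}\langle\Xi\rangle_{CR}(\Phi_s(x))\,ds.
\]
The maps $\Phi_s$ are uniformly bi-Lipschitz, so $\cM_R$ is bounded on $L_1(\R^n)$ and on $L_2(\R^n)$.

\medskip
\noindent{\em Step 2: proof of \eqref{eq:poincare}.}
For $y\in V_h$ put $\xi=t|Ay|+t|y|+H|Dy|$. In $\O$ we have $\Xi_y\lesssim\xi$. The identity $y\cA y=y(Ay-\gamma_hy)$ holds on all of $\R^n$, because $y=0$ outside $\O$. So \eqref{eq:product} and $t\nu=H^2$ give
\[
\Xi_{y^2}\lesssim\xi^2+\xi|y|\quad\text{on }\R^n.
\]

By \eqref{eq:tube} there is a constant $R_1$ such that $\Sigma(x,R_1)$ contains the tile of $x$ for every $x\in\O$. If all the balls that occur in $\cM_{R_1}$ at $x$ lie in $\O$, then \eqref{eq:chain} gives
\[
|\bar y(x)-\Pi\bar y(x)|\lesssim\cM_{R_1}\xi(x).
\]
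Otherwise the trajectory of $x$ comes within $CH$ of $\partial\O$ at some time $|s|\le R_1t$. By the exterior cone property, there are then a constant $R_2$ and a point $x'\in\Sigma(x,R_2)$ such that $\phi_{x'}$ vanishes on $\O$. Thus $\overline{y^2}(x')=0$, and \eqref{eq:chain} for $v=y^2$ gives
\[
\bar y(x)^2\le\overline{y^2}(x)\lesssim\cM_{R_2}(\xi^2+\xi|y|)(x).
\]
Integrating over $\O$ and using $\|y-\bar y\|\lesssim\|\xi\|$, we find
\[
\|y\|^2\lesssim\|\Pi y\|^2+\|\xi\|^2+\|\xi\|\|y\|.
\]
Hence $\|y\|\lesssim\|\Pi y\|+\|\xi\|$. Since $t\le L^{-2}$ is small, the term $t\|y\|$ can be absorbed, and \eqref{eq:poincare} follows.

\medskip
\noindent{\em Step 3: the norm of $S$.}
Let $u=(A+t^{-1}\Pi)y$. By \eqref{eq:stab}, $H^2|y|_1^2+\|\Pi y\|^2\lesssim t\|u\|\|y\|$. Also $t\|Ay\|\le t\|u\|+\|\Pi y\|$. Inserting both into \eqref{eq:poincare}, we get
\begin{equation}\label{eq:Sbound}
\|y\|+H|y|_1\lesssim t\|(A+t^{-1}\Pi)y\|.
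\end{equation}

\medskip
\noindent{\em Step 4: decay.}
We use the conjugation argument of Combes and Thomas \cite{CT}. Fix a cell center $x_0$. The function $\rho=\rho_k(\cdot,x_0)$ satisfies $|\nabla\rho|\le H^{-1}$ and $|\bz\cdot\nabla\rho|\le t^{-1}$ almost everywhere. Its convolution $\phi$ with a smooth kernel of width $H$ therefore satisfies
\[
|\phi-\rho|\lesssim1,\qquad H|\nabla\phi|+H^2|\nabla^2\phi|+t|\bz\cdot\nabla\phi|\lesssim1.
\]
Let $0<\mu\le1$. By \eqref{eq:consistent}, $|\cA e^{-\mu\phi}|\lesssim\mu t^{-1}e^{-\mu\phi}$. Moreover $e^{\mu\phi}$ varies by a factor $1+O(\mu)$ on each tile. With \eqref{eq:product} and \eqref{eq:Sbound} we obtain
\[
\|(e^{\mu\phi}S^{-1}e^{-\mu\phi}-S^{-1})y\|\lesssim\mu t^{-1}(\|y\|+H|y|_1)\lesssim\mu\|S^{-1}y\|.
\]
For a small constant $\mu$, a Neumann series gives $\|e^{\mu\phi}Se^{-\mu\phi}\|\lesssim t$. Applying this operator to the indicator of the cell at $x_0$ yields the bound on the entries.\qed

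\section{A Proof of Lemma \ref{lem:cube}}\label{app:cube}

\noindent{\em Step 1: affine approximations.}
Let $\hat v$ interpolate $v$ at the cell centers and have Fourier transform supported in $[-\pi/h,\pi/h]^n$. By Plancherel's theorem, $|\hat v|_{H^2(\R^n)}\lesssim|v|_2$. Extend the boxes of $W$ to a grid of cubes $Q$ of side $s$ in $\R^n$. Since $n\le3$, the Sobolev inequality and the Bramble--Hilbert lemma \cite{BS} provide affine functions $\lambda_Q$ with
\[
\eta_Q:=\|\hat v-\lambda_Q\|_{L_\infty(3Q)}\lesssim s^{2-n/2}|\hat v|_{H^2(3Q)}.
\]
Consequently
\begin{equation}\label{eq:eta}
s^n\sum_Q\eta_Q^2\lesssim s^4|v|_2^2.
\end{equation}
An atom or cluster in $Q$ with distribution $\pi$ and barycenter $x$ satisfies $|\pi(v)-\lambda_Q(x)|\le\eta_Q$.

Let $\theta_Q=s|\nabla\lambda_Q|_\infty$, where $|\cdot|_\infty$ is the maximum norm of $\R^n$. If $Q$ and $Q'$ share a face, then
\begin{equation}\label{eq:adjacent}
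\|\lambda_Q-\lambda_{Q'}\|_{L_\infty(Q\cup Q')}\le\eta_Q+\eta_{Q'},\qquad s|\nabla\lambda_Q-\nabla\lambda_{Q'}|_\infty\le2(\eta_Q+\eta_{Q'}).
\end{equation}
If $Q$ is outside $3W$, then $v=0$ on $Q$, and $s\ge2h$ implies $\theta_Q\le4\eta_Q$.

\medskip
\noindent{\em Step 2: the defect of one box.}
Write $v_i=\pi_i(v)$ and $v_{\mathcal C}=\pi_{\mathcal C}(v)$, and define
\[
\dft(Q)=\sum_{i\text{ in }Q}w_i(v_i-a-b)_+-\sum_{\mathcal C\text{ in }Q}w_{\mathcal C}(v_{\mathcal C}-a)_+.
\]
With $\xi_Q=\theta_Q/r_Q$, we claim that
\begin{equation}\label{eq:defect}
\dft(Q)\le Cw(Q)\big(\min(\xi_Q,\xi_Q^2/b)+\eta_Q^2/b\big).
\end{equation}

Put $\lambda=\lambda_Q-a-\eta_Q$. By \eqref{eq:young},
\[
(v_i-a-b)_+\le(\lambda(x_i)-b/2)_++2\eta_Q^2/b,\qquad(v_{\mathcal C}-a)_+\ge\lambda(x_{\mathcal C})_+.
\]
So it suffices to bound the sum over the clusters of
\begin{equation}\label{eq:clusterdef}
\sum_{i\in\mathcal C}w_i(\lambda(x_i)-b/2)_+-w_{\mathcal C}\lambda(x_{\mathcal C})_+.
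\end{equation}
This quantity is nonpositive unless $\lambda$ changes sign on the subcube of $\mathcal C$. If that subcube has side $2^ls/r_Q$, the oscillation of $\lambda$ on it is at most $n2^l\xi_Q$. Then \eqref{eq:clusterdef} is at most $w_{\mathcal C}(n2^l\xi_Q-b/2)_+$.

A hyperplane meets $O((r_Q/2^l)^{n-1})=O(4^{-l}r_Q^2)$ subcubes of this side. For $l\ge1$ each final subcube has weight at most $w(Q)/r_Q^2$. So the total weight of those on which $\lambda$ changes sign is $O(4^{-l}w(Q))$, and this is trivially true for $l=0$. The claim \eqref{eq:defect} now follows from
\[
\sum_{l\ge0}4^{-l}(n2^l\xi_Q-b/2)_+\le n\xi_Q\sum_{l\ge0,\ 2n2^l\xi_Q>b}2^{-l}\lesssim\min(\xi_Q,\xi_Q^2/b).
\]

Call a box \emph{critical} if it contains an atom with $v_i<a$ and an atom with $v_i>a+b$. Call a cube \emph{full} if $v_i\ge a+b$ for all its atoms. A box that is not critical has $\dft(Q)\le0$. A full box is not critical and has $\dft(Q)=-b\,w(Q)$. We shall charge the defects of the critical boxes to the full boxes and to \eqref{eq:eta}.

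\medskip
\noindent{\em Step 3: walking uphill.}
Let $Q$ be critical and put $\theta=\theta_Q$. Choose a signed coordinate direction $\be$ with $s\,\be\cdot\nabla\lambda_Q=\theta$, and let $Q_i=Q+is\be$. Let $\ell\ge0$ be the least integer with $\sum_{i=0}^\ell\eta_{Q_i}\ge\theta/16$.

For $i<\ell$, \eqref{eq:adjacent} gives $s|\nabla\lambda_{Q_i}-\nabla\lambda_Q|_\infty<\theta/4$. Hence $\theta_{Q_i}>\frac34\theta>4\eta_{Q_i}$, and so $Q_i\subset3W$. In particular $\ell$ exists and $\ell\le3M$. We call $Q_0,\dots,Q_\ell$ the \emph{segment} of $Q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:slope}
\theta^2\le256(\ell+1)\mathcal E_Q,\qquad\mathcal E_Q=\sum_{i=0}^\ell\eta_{Q_i}^2.
\end{equation}

Let $5\le i<\ell$. By \eqref{eq:adjacent}, the value of $\lambda_{Q_i}$ at the center of $Q_i$ exceeds that of $\lambda_Q$ at the center of $Q$ by at least $\frac34i\theta-\frac18\theta$. On their cubes the two functions deviate from these values by at most $\frac{15}8\theta$ and $\frac32\theta$. Also $\eta_Q+\eta_{Q_i}<\frac1{16}\theta$. Since
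\[
\tfrac{15}4-\tfrac18-\tfrac{15}8-\tfrac32-\tfrac1{16}>0,
\]
every atom in $Q_i$ has a larger value than every atom in $Q$. Therefore
\begin{equation}\label{eq:full}
Q_5,\dots,Q_{\ell-1}\text{ are full.}
\end{equation}

It follows that a cube $Z$ lies in at most $6$ segments with a given direction. Indeed, let $Q$ be the critical box farthest from $Z$ whose segment has this direction and contains $Z$. By \eqref{eq:full}, any other such box is one of $Q_1,\dots,Q_4$ or $Z$ itself. Thus every cube lies in at most $36$ segments.

\medskip
\noindent{\em Step 4: summation.}
If the critical box $Q$ is light, then $w(Q)(\ell+1)\lesssim s^n$. So \eqref{eq:defect} and \eqref{eq:slope} give $\dft(Q)\le Cs^n\mathcal E_Q/b$.

Otherwise let $\alpha$ be the number of boxes among $Q_5,\dots,Q_{\ell-1}$ that have the type of $Q$. Choose a power of two $j$ with $\alpha+5\le j\le2\alpha+10$. The cubes $Q_1,\dots,Q_{\ell-1}$ lie in $3W$, and fewer than $j$ of them have this type. Hence $\ell\le d_j(Q,\be)\le jr_Q^2$ by \eqref{eq:rQ}, and \eqref{eq:slope} becomes
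\[
\xi_Q^2\lesssim(\alpha+1)\mathcal E_Q.
\]
If $\alpha=0$, we use the term $\xi_Q^2/b$ in \eqref{eq:defect}. If $\alpha\ge1$, we use $\xi_Q\lesssim(\alpha\mathcal E_Q)^{1/2}$ and Young's inequality. In both cases
\[
\dft(Q)\le\frac{\alpha b}{72}w(Q)+\frac{Cs^n}b\mathcal E_Q.
\]

Weights of the same type differ by at most a factor $2$. By \eqref{eq:full}, every critical box, light or not, therefore satisfies
\[
\dft(Q)\le\frac b{36}\sum_Zw(Z)+\frac{Cs^n}b\mathcal E_Q,
\]
where $Z$ runs over the full boxes in its segment. Since each cube lies in at most $36$ segments, the first terms add up to at most $b\sum_{Z\text{ full}}w(Z)$. This is cancelled by the defects of the full boxes. Hence, by \eqref{eq:eta},
\[
\sum_Q\dft(Q)\le\frac{Cs^n}b\sum_Z\eta_Z^2\le\frac{Cs^4}b|v|_2^2,
\]
which is the assertion of the lemma.\qed

\end{document}
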